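\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,paralist}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\title{A Short Convergence Proof for Agnostic Federated Learning\\ via Post-Update Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agnostic federated learning (AFL) trains one model against the worst mixture of $m$ local data distributions.
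For smooth nonconvex losses, \citet{Bai26} prove that their restarted method \textsc{AFL-BR} has stationarity rate $O((\log m)^{1/4}T^{-1/8})$, and give two guarantees for its compressed variant \textsc{AFL-Com}.
We give a short proof of all three theorems, with the same algorithms, assumptions and parameters, and with no larger constants.
We score each loss vector against the weights obtained \emph{after} it is observed.
The dual analysis then reduces to one identity and two uses of Jensen's inequality, and each block is bounded separately.
Restart rounds are covered by Cauchy--Schwarz.
The argument also strengthens both compression theorems: the compression term in the squared stationarity bound drops from $\delta^{-2}T^{-1/4}$ to $\delta^{-2}T^{-3/4}$ for general $\delta$-approximate compressors, and from $\delta^{-1}T^{-1/4}$ to $\delta^{-1}T^{-3/4}$ for additive-and-idempotent compressors with shared randomness.
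\end{abstract}

\section{Introduction}\label{sec:intro}
In federated learning, $m$ workers fit a common model without pooling their data~\citep{McMahan17}.
When their distributions differ, a small average loss can conceal a large loss at some worker.
Agnostic federated learning (AFL), due to \citet{Mohri19}, therefore considers
\begin{equation}\label{eq:afl}
\min_{\w\in\R^d}\ \max_{\q\in\Delta_m}\ \Big\{\phi(\w,\q)=\sum_{i=1}^m q_iR_i(\w)\Big\},
\end{equation}
where $\Delta_m$ is the probability simplex and $R_i(\w)=\E_{\z\sim\mathcal P_i}[\ell(\w;\z)]$ is the risk of worker $i$.

For smooth nonconvex risks, \citet{Bai26} show that $O((\log m)^2\varepsilon^{-8})$ rounds suffice for $\varepsilon$-stationarity.
Their algorithm \textsc{AFL-BR} runs stochastic gradient descent (SGD) on $\w$ and exponential weights on $\q$, and resets $\q$ to uniform after each block of about $\sqrt T$ rounds.
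The losses need not be bounded, so the dual gap just after a restart can be arbitrarily large.
This complicates their proof, the only one we know of, in two places:
\begin{compactenum}
\item The regret in a block contains a term as large as this gap. They charge it to the initial gap of the next block, charge the last block to the first, and cancel these gaps after summing over all blocks.
\item The resulting bound omits the restart rounds. They therefore sum the primal descent inequality over the remaining rounds only, and repair the broken telescoping sum by a further estimate.
\end{compactenum}

In this work, we remove both steps.
For the first, we do not bound the regret at all.
We pair the risks of round $t$ with the weights of round $t+1$.
For this pairing, the normalizing constant of the update satisfies an identity that separates the risks from the noise, and the large term never arises.
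For the second, we cap the dual gap by a constant in a deterministic inequality, before anything is summed.
The primal part is then the usual SGD telescoping sum over all rounds.

\begin{table}[t]
\centering
\caption{\textbf{Guarantees for \textsc{AFL-Com}, up to problem-dependent constants.} Both analyses use $O((\log m)^2\varepsilon^{-8})$ rounds. Communication counts scalars and indices, with $k$ tuned for each analysis. SR stands for shared randomness.}
\label{tab:summary}
\smallskip
\footnotesize
\begin{tabular}{llll}
\toprule
\textbf{Compressor} & \textbf{Analysis} & \textbf{Squared stationarity} & \textbf{Communication complexity}\\
\midrule
Top-$k$ & \citet{Bai26} & $(\sqrt{\log m}+\delta^{-2})\,T^{-1/4}$ & $dm(\log m)^{7/4}\varepsilon^{-8}$\\
 & Theorem~\ref{thm:general} & $\sqrt{\log m}\,T^{-1/4}+\delta^{-2}T^{-3/4}$ & $m(\log m)^2\varepsilon^{-8}+dm(\log m)^{5/4}\varepsilon^{-6}$\\
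\midrule
Rand-$k$, SR & \citet{Bai26} & $(\sqrt{\log m}+\delta^{-1})\,T^{-1/4}$ & $dm(\log m)^{3/2}\varepsilon^{-8}$\\
 & Theorem~\ref{thm:ai} & $\sqrt{\log m}\,T^{-1/4}+\delta^{-1}T^{-3/4}$ & $m(\log m)^2\varepsilon^{-8}+dm(\log m)^{1/2}\varepsilon^{-4}$\\
\bottomrule
\end{tabular}
\end{table}

The simplification also helps under compression.
Our block bound involves only the distances between iterates of a block, whereas the original one involves the length of their path.
Compression errors enter a distance at its two endpoints, but they enter a path length at every step.
We thus save a factor $\sqrt T$ in the compression term; see Table~\ref{tab:summary}.
In summary:
\begin{compactenum}
\item We give a short proof of the \textsc{AFL-BR} guarantee at full strength (Theorem~\ref{thm:br}). Apart from textbook inequalities, it quotes only the gradient formula for the Moreau envelope.
\item From the same proof and a standard residual estimate, we obtain stronger forms of both \textsc{AFL-Com} guarantees (Theorems~\ref{thm:general} and~\ref{thm:ai}), whose leading terms do not depend on the compressor.
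\end{compactenum}

\section{Related Work}\label{sec:related}
\subsection{Agnostic Federated Learning and Minimax Optimization}
Problem~(\ref{eq:afl}) is also known as group distributionally robust optimization~\citep{Sagawa20}.
Its nonconvex analysis rests on the Moreau-envelope method of \citet{DD19}, which \citet{Jin20} apply to minimax problems with an approximate inner maximizer.
\citet{Lin20} analyze single-loop methods by freezing the dual comparator on short blocks, and \citet{Deng20} use this device in the federated setting.
We keep both the envelope and the frozen comparator.
The algorithms and parameter choices studied here are those of \citet{Bai26}, as is the use of Jensen's inequality on the weighted exponential moment of the loss noise.

\subsection{Exponential Weights and Post-Update Bounds}
Tracking the normalizing constant is the classical way to analyze exponential weights~\citep{FS97}.
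\citet{Dinitz23} do so under sub-Gaussian noise, for losses with bounded means.
Scoring an iterate on the loss that produced it is the be-the-leader idea~\citep{KV05}.
\citet{CO20} state such a bound for implicit mirror descent and convert it to a regret bound, at the price of the temporal variation and a boundary term.
A boundary term of this kind is what couples the blocks in \citet{Bai26}.
For deterministic alternating descent ascent with Euclidean steps, \citet[Lemmas~3.4 and~3.5]{BB23} bound the dual gap directly at the post-update iterate.
Our Lemma~\ref{lem:block} applies this idea to simultaneous entropic updates with noisy, unbounded losses.

\subsection{Communication Compression}
Error feedback~\citep{Seide14} is usually analyzed through a virtual iterate that follows the uncompressed gradients~\citep{Stich18,Karimireddy19}.
For smooth minimization, this confines the effect of compression to a lower-order term, even when both directions are compressed~\citep{Tang19,Zheng19}.
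\citet{Bai26} adapt error feedback to AFL by compressing weighted gradients, and observe that the downlink is exact for additive-and-idempotent compressors with shared randomness.
Our Lemma~\ref{lem:residual} follows their residual estimate, and we claim no novelty for it.
What is new is that compression is a lower-order effect for their algorithm too.

\section{A Short Analysis for Nonconvex AFL}\label{sec:br}
This section recalls the setting, derives the inequality on which our proof rests, and states the main theorem.

\subsection{Problem Setup and Existing Analysis}\label{sec:setup}
All norms are Euclidean. Let $\Phi(\w)=\max_{\q\in\Delta_m}\phi(\w,\q)=\max_iR_i(\w)$.
\begin{definition}[Moreau envelope]
For $\lambda>0$, set $\Phi_\lambda(\x)=\min_{\y\in\R^d}\{\Phi(\y)+\frac1{2\lambda}\|\y-\x\|^2\}$.
\end{definition}
We work under the four assumptions of \citet{Bai26}, required for all $i\in[m]$ and $\w\in\R^d$.
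\begin{assumption}\label{ass:smooth}
The gradient $\nabla R_i$ exists and is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{ass:lower}
The infimum $\Phi_*$ of $\Phi$ is finite.
\end{assumption}
\begin{assumption}\label{ass:primal}
We have $\|\nabla R_i(\w)\|\le G$. For $\z\sim\mathcal P_i$, the vector $\nabla\ell(\w;\z)$ has mean $\nabla R_i(\w)$, and $\E\|\nabla\ell(\w;\z)-\nabla R_i(\w)\|^2\le\sigma_w^2$.
\end{assumption}
\begin{assumption}\label{ass:dual}
For $\z\sim\mathcal P_i$, the centered loss $\xi=\ell(\w;\z)-R_i(\w)$ satisfies $\E[e^{\lambda\xi}]\le e^{\lambda^2\sigma_q^2/2}$ for all $\lambda\in\R$, where $\sigma_q>0$.
\end{assumption}
Given a starting point $\w_1$, write
\[
F=\Phi_{1/(2L)},\qquad \Delta_\Phi=F(\w_1)-\Phi_*,\qquad \Gamma_w^2=G^2+\sigma_w^2 .
\]
A random point $\w$ is $\varepsilon$-stationary if $\E\|\nabla F(\w)\|\le\varepsilon$.
Note that $F\ge\Phi_*$, and that $R_i$, $\phi(\cdot,\q)$ and $\Phi$ are $G$-Lipschitz.

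\paragraph{The algorithm.}
Let $\F_t$ be the history before round $t$.
In round $t$, worker $i$ draws a fresh sample $\z_t^{(i)}\sim\mathcal P_i$ and evaluates $\ell_{t,i}=\ell(\w_t;\z_t^{(i)})$ and $\g_t^{(i)}=\nabla\ell(\w_t;\z_t^{(i)})$.
\textsc{AFL-BR} updates the model by
\begin{equation}\label{eq:primal}
\w_{t+1}=\w_t-\eta_w\g_t,\qquad \g_t=\sum_{i=1}^m q_{t,i}\g_t^{(i)} .
\end{equation}
The rounds $1,\dots,T$ are cut into consecutive blocks of length $B$, the last possibly shorter.
In the first round of a block, called a \emph{restart round}, $\q_t$ is uniform. Within a block,
\begin{equation}\label{eq:dual}
q_{t+1,i}=\frac{q_{t,i}\,e^{\eta_q\ell_{t,i}}}{Z_t},\qquad Z_t=\sum_{i=1}^m q_{t,i}\,e^{\eta_q\ell_{t,i}},
\end{equation}
which is KL mirror ascent in closed form.
The output is $\w_r$ for an independent uniform index $r\in[T]$. The parameters are
\begin{equation}\label{eq:params}
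B=\lceil\sqrt T\,\rceil,\qquad \eta_w=\frac1{8LT^{3/4}},\qquad \eta_q=\frac{2\sqrt{\ln m}}{\sigma_qT^{1/4}} .
\end{equation}
All expectations below are finite, since $\w_t$ is integrable, the risks are Lipschitz, and $|\ln Z_t|\le\eta_q\max_i|\ell_{t,i}|$.

\paragraph{Existing analysis and motivation.}
The quantity to control is the dual gap $\varepsilon_t=\Phi(\w_t)-\phi(\w_t,\q_t)$.
At a restart round, the assumptions give no bound on it.
For example, if $R_1\equiv0$ and all other risks equal $-M<0$, the gap is $(1-1/m)M$, although none of the constants above depends on $M$.
The regret over a block includes this round, so it is unbounded as well.
After applying the KL three-point inequality and entropy conjugacy, \citet{Bai26} are accordingly left with a sum of increments $\phi(\w_t,\bar\q_{t+1})-\phi(\w_t,\q_t)$, where $\bar\q_{t+1}$ denotes the weights before any restart.
This is the sum that they cancel across blocks.
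We instead use a quantity in which the uniform weights are never scored.

\subsection{\textsc{AFL-BR}: An Analysis via Post-Update Weights}\label{sec:key}
\paragraph{Key observation.}
Let $t$ and $t+1$ lie in the same block, and put $\xi_{t,i}=\ell_{t,i}-R_i(\w_t)$.
Multiplying the update~(\ref{eq:dual}) by $Z_te^{-\eta_qR_i(\w_t)}$ and summing over $i$ gives
\begin{equation}\label{eq:identity}
Z_t\sum_{i=1}^m q_{t+1,i}\,e^{-\eta_qR_i(\w_t)}=\sum_{i=1}^m q_{t,i}\,e^{\eta_q\xi_{t,i}} .
\end{equation}
By Jensen's inequality, the left side is at least $\exp(\ln Z_t-\eta_q\phi(\w_t,\q_{t+1}))$ on every sample path.
As $\w_t$ and $\q_t$ are $\F_t$-measurable, Assumption~\ref{ass:dual} bounds the expectation of the right side by $e^{\eta_q^2\sigma_q^2/2}$.
A second use of Jensen's inequality yields
\begin{equation}\label{eq:key}
\E[\ln Z_t]\le\eta_q\,\E[\phi(\w_t,\q_{t+1})]+\frac{\eta_q^2\sigma_q^2}{2}.
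\end{equation}
The size of the risks plays no role here.
The dependence of $\q_{t+1}$ on the noise is harmless, because in~(\ref{eq:identity}) the noise is weighted only by $\q_t$.

Summing~(\ref{eq:key}) over a block controls the gaps of all its rounds except the first (Lemma~\ref{lem:block}).
The first gap is not needed, since a gap can always be replaced by $5G^2/(8L)$ in the stationarity inequality (Lemma~\ref{lem:envelope}).
Together with the SGD descent inequality, these two facts give the main theorem; the proof is in Appendix~\ref{app:br}.

\begin{theorem}\label{thm:br}
Let Assumptions~\ref{ass:smooth}--\ref{ass:dual} hold, and let $m\ge2$ and $T\ge1$. With the parameters~(\ref{eq:params}), the output of \textsc{AFL-BR} satisfies
\[
\E\|\nabla\Phi_{1/(2L)}(\w_r)\|^2\le U_T:=\frac{32L\Delta_\Phi}{T^{1/4}}+\frac{3G\Gamma_w}{T^{1/4}}+\frac{16L\sigma_q\sqrt{\ln m}}{T^{1/4}}+\frac{10G^2}{T^{1/2}}+\frac{\Gamma_w^2}{2T^{3/4}} .
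\]
\end{theorem}

\noindent\textbf{Remark.}
Theorem~1 of \citet{Bai26} is this bound for $T\ge9$, with $4G\Gamma_w$ in place of $3G\Gamma_w$ and $10\Gamma_w^2$ in place of $10G^2$.
It follows because $G\le\Gamma_w$.
In particular, $\w_r$ is $\varepsilon$-stationary after $O((\log m)^2\varepsilon^{-8})$ rounds.

\section{\textsc{AFL-Com}: Extension to Bidirectional Compression}\label{sec:com}
We now turn to the compressed algorithm. It leaves the dual update unchanged, so~(\ref{eq:key}) continues to hold.
\begin{definition}\label{def:compressor}
Let $\delta\in(0,1]$. A possibly random map $\C:\R^d\to\R^d$ is a $\delta$-approximate compressor if $\E\|\C(\x)-\x\|^2\le(1-\delta)\|\x\|^2$ for each $\x$.
\end{definition}
Two examples with $\delta=k/d$ are Top-$k$, which keeps the $k$ entries of largest magnitude, and Rand-$k$, which keeps $k$ uniformly chosen entries without rescaling~\citep{Stich18}.

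\subsection{Guarantee under General Compressors}
\textsc{AFL-Com} stores a residual $\e_t^{(i)}$ at each worker and a residual $\widehat\e_t$ at the server, all initially zero.
It replaces the model update in~(\ref{eq:primal}) by $\w_{t+1}=\w_t-\eta_w\mathbf p_t$, where
\begin{equation}\label{eq:ef}
\begin{aligned}
\mathbf p_t^{(i)}&=\C\big(\e_t^{(i)}+q_{t,i}\g_t^{(i)}\big),&\qquad
\e_{t+1}^{(i)}&=\e_t^{(i)}+q_{t,i}\g_t^{(i)}-\mathbf p_t^{(i)},\\
\mathbf p_t&=\C\big(\widehat\e_t+\widehat\g_t\big),&
\widehat\e_{t+1}&=\widehat\e_t+\widehat\g_t-\mathbf p_t,
\end{aligned}
\end{equation}
and $\widehat\g_t=\sum_i\mathbf p_t^{(i)}$. As in \citet{Bai26}, the calls to $\C$ use fresh randomness.

\begin{theorem}\label{thm:general}
Under the hypotheses and parameters of Theorem~\ref{thm:br}, \textsc{AFL-Com} with any $\delta$-approximate compressor satisfies
\[
\E\|\nabla\Phi_{1/(2L)}(\w_r)\|^2\le U_T+\frac{56\,G\Gamma_w}{\delta^2T^{3/4}} .
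\]
\end{theorem}

\noindent\textbf{Remark.}
This implies Theorem~2 of \citet{Bai26}.
The coefficient of $G\Gamma_w$ is at most $59\delta^{-2}T^{-1/4}$ here and at least $64\delta^{-2}T^{-1/4}$ there, and our other terms are no larger.
For $\varepsilon\le1/2$, Top-$k$ with $k=\lceil d\varepsilon^2(\ln m)^{-3/4}\rceil$ still reaches $\varepsilon$-stationarity in $O((\log m)^2\varepsilon^{-8})$ rounds.
Each round transmits $O(mk)$ scalars and indices, which gives the entry in Table~\ref{tab:summary}.

\subsection{Guarantee for Additive-and-Idempotent Compressors}
\begin{definition}
A compressor is additive and idempotent if each of its realizations satisfies $\C(\x+\y)=\C(\x)+\C(\y)$ and $\C(\C(\x))=\C(\x)$ for all $\x,\y$.
\end{definition}
Rand-$k$ is an example. Under shared randomness (SR), one fresh realization is drawn per round and used for all $m+1$ calls in~(\ref{eq:ef}).

\begin{theorem}\label{thm:ai}
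Under the hypotheses and parameters of Theorem~\ref{thm:br}, \textsc{AFL-Com} with an additive-and-idempotent $\delta$-approximate compressor and SR satisfies
\[
\E\|\nabla\Phi_{1/(2L)}(\w_r)\|^2\le U_T+\frac{14\,G\Gamma_w}{\delta\,T^{3/4}} .
\]
\end{theorem}

\noindent\textbf{Remark.}
This implies Theorem~3 of \citet{Bai26}, where the coefficient of $G\Gamma_w$ is $16\delta^{-1}T^{-1/4}+6\delta^{-1}T^{-3/4}$.
Ours is at most $11\delta^{-1}T^{-1/4}+6\delta^{-1}T^{-3/4}$, and again our other terms are no larger.
The entry in Table~\ref{tab:summary} uses Rand-$k$ with $k=\lceil d\varepsilon^4(\ln m)^{-3/2}\rceil$.

\section{Conclusion}
We have given a short proof of the convergence guarantees of \textsc{AFL-BR} and \textsc{AFL-Com}.
Scoring the post-update weights lets each block be bounded separately, and capping the gap lets the descent inequality telescope over all rounds.
Since the block bound depends only on distances between iterates, the proof also shows that compression leaves the leading term of the rate unchanged.

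\begin{thebibliography}{99}\small

\bibitem[Bai et~al.(2026)]{Bai26}
H.~Bai, J.~Sun, S.~Yang, B.~Xue, and L.~Zhang.
Communication-efficient agnostic federated learning via faster convergence and compression.
arXiv:2609.36610, 2026.

\bibitem[Bo\c{t} and B\"ohm(2023)]{BB23}
R.~I. Bo\c{t} and A.~B\"ohm.
Alternating proximal-gradient steps for (stochastic) nonconvex-concave minimax problems.
\emph{SIAM Journal on Optimization}, 33(3), 2023. Lemma numbers refer to arXiv:2007.13605.

\bibitem[Campolongo and Orabona(2020)]{CO20}
N.~Campolongo and F.~Orabona.
Temporal variability in implicit online learning.
In \emph{NeurIPS}, 2020.

\bibitem[Davis and Drusvyatskiy(2019)]{DD19}
D.~Davis and D.~Drusvyatskiy.
Stochastic model-based minimization of weakly convex functions.
\emph{SIAM Journal on Optimization}, 29(1):207--239, 2019.

\bibitem[Deng et~al.(2020)]{Deng20}
Y.~Deng, M.~M. Kamani, and M.~Mahdavi.
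Distributionally robust federated averaging.
In \emph{NeurIPS}, 2020.

\bibitem[Dinitz et~al.(2023)]{Dinitz23}
M.~Dinitz, S.~Kale, S.~Lattanzi, and S.~Vassilvitskii.
Almost tight bounds for differentially private densest subgraph.
arXiv:2308.10316, 2023.

\bibitem[Freund and Schapire(1997)]{FS97}
Y.~Freund and R.~E. Schapire.
A decision-theoretic generalization of on-line learning and an application to boosting.
\emph{Journal of Computer and System Sciences}, 55(1):119--139, 1997.

\bibitem[Jin et~al.(2020)]{Jin20}
C.~Jin, P.~Netrapalli, and M.~I. Jordan.
What is local optimality in nonconvex-nonconcave minimax optimization?
In \emph{ICML}, 2020.

\bibitem[Kalai and Vempala(2005)]{KV05}
A.~Kalai and S.~Vempala.
Efficient algorithms for online decision problems.
\emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.

\bibitem[Karimireddy et~al.(2019)]{Karimireddy19}
S.~P. Karimireddy, Q.~Rebjock, S.~U. Stich, and M.~Jaggi.
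Error feedback fixes SignSGD and other gradient compression schemes.
In \emph{ICML}, 2019.

\bibitem[Lin et~al.(2020)]{Lin20}
T.~Lin, C.~Jin, and M.~I. Jordan.
On gradient descent ascent for nonconvex-concave minimax problems.
In \emph{ICML}, 2020.

\bibitem[McMahan et~al.(2017)]{McMahan17}
H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y~Arcas.
Communication-efficient learning of deep networks from decentralized data.
In \emph{AISTATS}, 2017.

\bibitem[Mohri et~al.(2019)]{Mohri19}
M.~Mohri, G.~Sivek, and A.~T. Suresh.
Agnostic federated learning.
In \emph{ICML}, 2019.

\bibitem[Sagawa et~al.(2020)]{Sagawa20}
S.~Sagawa, P.~W. Koh, T.~B. Hashimoto, and P.~Liang.
Distributionally robust neural networks for group shifts: On the importance of regularization for worst-case generalization.
In \emph{ICLR}, 2020.

\bibitem[Seide et~al.(2014)]{Seide14}
F.~Seide, H.~Fu, J.~Droppo, G.~Li, and D.~Yu.
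1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs.
In \emph{Interspeech}, 2014.

\bibitem[Stich et~al.(2018)]{Stich18}
S.~U. Stich, J.-B. Cordonnier, and M.~Jaggi.
Sparsified SGD with memory.
In \emph{NeurIPS}, 2018.

\bibitem[Tang et~al.(2019)]{Tang19}
H.~Tang, C.~Yu, X.~Lian, T.~Zhang, and J.~Liu.
DoubleSqueeze: Parallel stochastic gradient descent with double-pass error-compensated compression.
In \emph{ICML}, 2019.

\bibitem[Zheng et~al.(2019)]{Zheng19}
S.~Zheng, Z.~Huang, and J.~T. Kwok.
Communication-efficient distributed blockwise momentum SGD with error-feedback.
In \emph{NeurIPS}, 2019.

\end{thebibliography}

\appendix
\section{Nonconvex Analysis}\label{app:analysis}
\subsection{Common Lemmas}
Assumptions~\ref{ass:smooth}--\ref{ass:dual} are in force throughout. For either algorithm, let
\[
\g_t=\sum_{i=1}^m q_{t,i}\g_t^{(i)},\qquad \bv_t=\nabla_{\w}\phi(\w_t,\q_t),\qquad \bu_t=\w_1-\eta_w\sum_{\tau<t}\g_\tau .
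\]
The point $\bu_t$ is $\F_t$-measurable, and it equals $\w_t$ for \textsc{AFL-BR}.
Assumption~\ref{ass:primal} and convexity give
\begin{equation}\label{eq:moments}
\E[\g_t\mid\F_t]=\bv_t,\qquad \|\bv_t\|\le G,\qquad \E\|\g_t\|^2\le\E\sum_{i=1}^m q_{t,i}\|\g_t^{(i)}\|^2\le\Gamma_w^2 .
\end{equation}
The following lemmas are proved in Appendix~\ref{app:lemmas}. Theorem~\ref{thm:br} needs only the first two.

\begin{lemma}[Stationarity with a capped gap]\label{lem:envelope}
The gradient $\nabla F$ exists, is $2L$-Lipschitz, and has norm at most $G$. For all $\w\in\R^d$ and $\q\in\Delta_m$,
\begin{equation}\label{eq:cap}
\|\nabla F(\w)\|^2-4\langle\nabla F(\w),\nabla_{\w}\phi(\w,\q)\rangle\le\min\big\{5G^2,\ 8L\big(\Phi(\w)-\phi(\w,\q)\big)\big\}.
\end{equation}
\end{lemma}

\begin{lemma}[Dual gap in one block]\label{lem:block}
For either algorithm, let $\{s,\dots,s+n\}$ be a block, and suppose that $\E\|\w_t-\w_\tau\|\le D$ for all $t,\tau$ in it. Then
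\[
\sum_{t=s+1}^{s+n}\E[\varepsilon_t]\le\frac{\ln m}{\eta_q}+n\Big(\frac{\eta_q\sigma_q^2}{2}+3GD\Big).
\]
\end{lemma}

\begin{lemma}[Compression residuals]\label{lem:residual}
\textsc{AFL-Com} satisfies $\E\|\w_t-\bu_t\|\le\eta_w\rho$ for all $t$, where $\rho=8\Gamma_w/\delta^2$ in the setting of Theorem~\ref{thm:general} and $\rho=2\Gamma_w/\delta$ in the setting of Theorem~\ref{thm:ai}.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:br}}\label{app:br}
We derive three estimates that hold for both algorithms.
First, the $2L$-smoothness of $F$ and~(\ref{eq:moments}) give
\[
\E[F(\bu_{t+1})]\le\E[F(\bu_t)]-\eta_w\E\langle\nabla F(\bu_t),\bv_t\rangle+L\eta_w^2\Gamma_w^2 .
\]
Summing over $t\in[T]$ and using $F\ge\Phi_*$, we obtain
\begin{equation}\label{eq:descent}
4\,\E\langle\nabla F(\bu_r),\bv_r\rangle\le\frac{4\Delta_\Phi}{\eta_wT}+4L\eta_w\Gamma_w^2=\frac{32L\Delta_\Phi}{T^{1/4}}+\frac{\Gamma_w^2}{2T^{3/4}} .
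\end{equation}

Second, let $D$ satisfy the hypothesis of Lemma~\ref{lem:block} in every block.
Average~(\ref{eq:cap}) over the pairs $(\w_t,\q_t)$, taking the bound $5G^2$ at restart rounds and $8L\varepsilon_t$ at all others.
There are $\lceil T/B\rceil\le2\sqrt T$ blocks, so Lemma~\ref{lem:block} yields
\begin{equation}\label{eq:average}
\begin{aligned}
\E\|\nabla F(\w_r)\|^2-4\,\E\langle\nabla F(\w_r),\bv_r\rangle
&\le\frac{2}{\sqrt T}\Big(5G^2+\frac{8L\ln m}{\eta_q}\Big)+4L\eta_q\sigma_q^2+24LGD\\
&=\frac{10G^2}{T^{1/2}}+\frac{16L\sigma_q\sqrt{\ln m}}{T^{1/4}}+24LGD .
\end{aligned}
\end{equation}

Third, two rounds $t,\tau$ of one block are at most $B-1\le\sqrt T$ apart, so~(\ref{eq:moments}) gives
\begin{equation}\label{eq:move}
\E\|\bu_t-\bu_\tau\|\le\eta_w\Gamma_w\sqrt T .
\end{equation}
For \textsc{AFL-BR} we have $\w_t=\bu_t$. We may thus take $D=\eta_w\Gamma_w\sqrt T$, for which $24LGD=3G\Gamma_w/T^{1/4}$.
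Adding~(\ref{eq:descent}) and~(\ref{eq:average}) gives $\E\|\nabla F(\w_r)\|^2\le U_T$. \qed

\subsection{Proofs of Theorems~\ref{thm:general} and~\ref{thm:ai}}
By~(\ref{eq:move}) and Lemma~\ref{lem:residual}, we may take $D=\eta_w\Gamma_w\sqrt T+2\eta_w\rho$, which increases the right side of~(\ref{eq:average}) by $48LG\eta_w\rho$.
Since $\nabla F$ is $2L$-Lipschitz and $\|\bv_r\|\le G$, we also have
\[
4\,\E\langle\nabla F(\w_r)-\nabla F(\bu_r),\bv_r\rangle\le8LG\eta_w\rho .
\]
Adding this inequality to~(\ref{eq:descent}) and~(\ref{eq:average}) gives
\[
\E\|\nabla F(\w_r)\|^2\le U_T+56LG\eta_w\rho=U_T+\frac{7G\rho}{T^{3/4}} .
\]
The two values of $\rho$ in Lemma~\ref{lem:residual} give the two theorems. \qed

\section{Proof of Lemmas}\label{app:lemmas}
\subsection{Proof of Lemma~\ref{lem:envelope}}
The first three claims are standard.
The function $\Phi+\frac L2\|\cdot\|^2$ is convex, being the maximum of the convex functions $R_i+\frac L2\|\cdot\|^2$.
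Hence $h_{\x}=\Phi+L\|\cdot-\x\|^2$ is $L$-strongly convex and has a unique minimizer $\hat\x$.
For any $\Phi$ with this convexity property, $F=\Phi_{1/(2L)}$ is differentiable with $\nabla F(\x)=2L(\x-\hat\x)$ \citep[Lemma~2.2]{DD19}.
As a minimum of $G$-Lipschitz functions of $\x$, the envelope $F(\x)=\min_{\y}\{\Phi(\x+\y)+L\|\y\|^2\}$ is $G$-Lipschitz, so $\|\nabla F\|\le G$.
Adding $h_{\x}(\hat\y)-h_{\x}(\hat\x)\ge\frac L2\|\hat\x-\hat\y\|^2$ to the same inequality with $\x$ and $\y$ exchanged gives $2\langle\x-\y,\hat\x-\hat\y\rangle\ge\|\hat\x-\hat\y\|^2$.
Equivalently, $\|(\x-\hat\x)-(\y-\hat\y)\|\le\|\x-\y\|$, so $\nabla F$ is $2L$-Lipschitz.

To prove~(\ref{eq:cap}), put $\bv=\nabla_{\w}\phi(\w,\q)$.
Both $\bv$ and $\nabla F(\w)$ have norm at most $G$, so Cauchy--Schwarz gives the bound $5G^2$.
For the other bound, use the minimality of $\hat\w$, then $\Phi\ge\phi(\cdot,\q)$ and the $L$-smoothness of $\phi(\cdot,\q)$:
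\[
\Phi(\w)\ge\Phi(\hat\w)+L\|\hat\w-\w\|^2\ge\phi(\w,\q)+\langle\bv,\hat\w-\w\rangle+\frac L2\|\hat\w-\w\|^2 .
\]
Substitute $\hat\w-\w=-\nabla F(\w)/(2L)$ and multiply by $8L$. \qed

\subsection{Proof of Lemma~\ref{lem:block}}
Let $j$ be the least index with $R_j(\w_s)=\Phi(\w_s)$. Below, $t$ ranges over $s,\dots,s+n-1$.
Unrolling~(\ref{eq:dual}) from $q_{s,j}=1/m$ gives
\[
\sum_t\big(\eta_q\ell_{t,j}-\ln Z_t\big)=\ln(m\,q_{s+n,j})\le\ln m .
\]
Since $j$ is $\F_s$-measurable, $\E[\ell_{t,j}]=\E[R_j(\w_t)]$. Taking expectations and applying~(\ref{eq:key}), we obtain
\begin{equation}\label{eq:post}
\sum_t\E\big[R_j(\w_t)-\phi(\w_t,\q_{t+1})\big]\le\frac{\ln m}{\eta_q}+\frac{n\eta_q\sigma_q^2}{2}.
\end{equation}
The functions $\Phi$, $R_j$ and $\phi(\cdot,\q_{t+1})$ are $G$-Lipschitz, and the first two agree at $\w_s$. Therefore
\[
\varepsilon_{t+1}\le R_j(\w_t)-\phi(\w_t,\q_{t+1})+G\big(\|\w_{t+1}-\w_s\|+\|\w_t-\w_s\|+\|\w_{t+1}-\w_t\|\big).
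\]
The last term has expectation at most $3GD$. Sum over $t$ and apply~(\ref{eq:post}). \qed

\subsection{Proof of Lemma~\ref{lem:residual}}
Let $\e_t=\sum_i\e_t^{(i)}$. By~(\ref{eq:ef}), we have $\widehat\g_t=\g_t+\e_t-\e_{t+1}$ and $\mathbf p_t=\widehat\g_t+\widehat\e_t-\widehat\e_{t+1}$. Summing over rounds gives
\[
\w_t-\bu_t=\eta_w(\e_t+\widehat\e_t).
\]
Put $\theta=\sqrt{1-\delta}$ and $\kappa=\theta/(1-\theta)$, so that $1+\kappa=(1+\theta)/\delta\le2/\delta$.
Definition~\ref{def:compressor} and Jensen's inequality give $\E\|\x-\C(\x)\|\le\theta\,\E\|\x\|$ whenever $\x$ is independent of the realization of $\C$.
This applies to the workers' calls in both settings.
By~(\ref{eq:moments}) and Jensen's inequality, $\E\sum_iq_{t,i}\|\g_t^{(i)}\|\le\Gamma_w$.
Hence $a_t=\sum_i\E\|\e_t^{(i)}\|$ satisfies $a_1=0$ and $a_{t+1}\le\theta(a_t+\Gamma_w)$, and induction gives $\E\|\e_t\|\le a_t\le\kappa\Gamma_w$.

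\paragraph{General compressors.}
It follows that $\E\|\widehat\g_t\|\le(1+2\kappa)\Gamma_w$.
The same induction at the server gives $\E\|\widehat\e_t\|\le\kappa(1+2\kappa)\Gamma_w$.
Thus $\E\|\e_t+\widehat\e_t\|\le2\kappa(1+\kappa)\Gamma_w\le8\Gamma_w/\delta^2$.

\paragraph{Additive-and-idempotent compressors with shared randomness.}
The realization used in round $t$ fixes each $\mathbf p_t^{(i)}$ by idempotence, so it fixes their sum $\widehat\g_t$ by additivity.
By induction, $\widehat\e_t=\mathbf 0$ for all $t$.
Thus $\E\|\e_t+\widehat\e_t\|\le\kappa\Gamma_w\le2\Gamma_w/\delta$. \qed

\end{document}
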